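# Sharp asymptotic resolution of superstatistical fractional Brownian motion: a Cramér–Rao law for populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-particle tracking yields $M$ trajectories of $N$ steps, each with its own anomalous exponent $\alpha$ and diffusion coefficient $D$. We determine how finely any method can resolve the population of these parameters. The model is fractional Brownian motion, with or without a Gaussian localization error of random size, and the parameters have an arbitrary distribution on a compact box. Let $N\to\infty$, $M\ge N^a$ with $a>1$, and $\ln M=o(N/\ln^2N)$. The minimax Wasserstein error for the distribution of any smooth nonconstant function of the parameters is then asymptotic to $(\pi/2)\,\sigma/\sqrt{N\ln(M/\sqrt N)}$, where $\sigma$ is its largest Cramér–Rao standard deviation per step. If also $\ln M/\ln N\to\infty$, then $2\pi\sigma/\sqrt{N\ln M}$ is the sharp spacing above which discrete exponents can be told from densities of bounded variation. For the joint distribution of all $d=2$ or $3$ parameters, the error has order $1/(\sqrt{N\ln M}+\ln M)$ whenever $N\ge d$ and $M\ge N^a$ with $a>d/2$.

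---

Tracers in living cells and other crowded media often spread anomalously, with

$$\langle X^2(t)\rangle=2Dt^\alpha ,$$

where $\langle\cdot\rangle$ denotes expectation. The values of $\alpha$ and $D$ fitted to individual trajectories scatter widely [1,2]. Part of the scatter is physical, as described by superstatistical models [3,4], and part is estimation error.

Lanoiselée, Pagnini and Wyłomańska [5] proposed to treat the second part as the blur of an instrument. They approximated the transfer function from true to estimated parameters and fitted finite mixtures or a parametric density through it. They left open the treatment of measurement errors, and how to decide whether a population is discrete or continuous. Their picture also raises the question asked of any microscope: what is its resolution limit?

The closest statistical results concern $M$ coins, each tossed $N$ times. The distribution of their biases can be learned with Wasserstein error of order $1/N$ when $N\lesssim\ln M$ [6], and of order $1/\sqrt{N\ln M}$ when $\ln M\lesssim N\lesssim M^{2/9-\epsilon}$ [7]. Rates for smooth densities of biases are found in [8]. These results hold up to constant factors and use the polynomial form of the binomial law. Classical deconvolution [9,10] assumes additive noise whose law does not depend on the parameter. For Gaussian time series with finitely many covariance types, identification and consistency are proved in [11]. To our knowledge, the exact Wasserstein constant was not known even for coins.

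In the following we first give the exact limit for fractional Brownian motion (fBm), then the threshold between discrete and continuous populations, and finally the order of the error for the joint distribution. The estimator is built in the End Matter. All proofs are in the Supplementary Materials (SM).

We take the frame time as the unit. In the *clean model* we record an fBm at times $0,\dots,N$, and $\theta=(\alpha,\ln D)$ has dimension $d=2$. In the *noisy model* the positions carry independent centered Gaussian errors of variance $\varsigma^2$, and $\theta=(\alpha,\ln D,\ln\varsigma^2)$ has dimension $d=3$. The data are the increments $Z_1,\dots,Z_N$. Writing $d\bar\lambda=d\lambda/2\pi$ on $[-\pi,\pi]$, their covariances are $\gamma_k=\int\cos(k\lambda)f_\theta\,d\bar\lambda$, where

$$f_\theta(\lambda)=|1-e^{i\lambda}|^2\Big[2D\,\Gamma(\alpha+1)\sin\frac{\pi\alpha}2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-\alpha}+\varsigma^2\Big] \tag{1}$$

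and $\varsigma=0$ in the clean model.

Fix a compact box $\Theta\subset(0,2)\times\mathbb R^{d-1}$ with nonempty interior. Each of $M$ independent particles draws its own $\theta$ from an unknown probability measure $\mu$ on $\Theta$, the *population*. The resolution limit is

$$\mathcal R=\inf_{\hat\mu}\sup_\mu\,\langle W_1(\hat\mu,\mu)\rangle ,$$

where the infimum is over all estimators based on the complete trajectories. The Wasserstein distance $W_1$ is the largest difference between the expectations of a 1-Lipschitz function. On the line it is the $L^1$ distance between cumulative distribution functions (CDFs).

Let $\psi$ be a real function, smooth near $\Theta$ and nonconstant on it. Examples are $\alpha$, the diffusion coefficient in any units, and any nonzero linear combination of $\alpha$ and $\ln D$. We define $\mathcal R_\psi$ in the same way for the distribution of $\psi(\theta)$. The Fisher information per step [12] and the largest Cramér–Rao variance are

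$$I(\theta)=\frac12\int\nabla\ln f_\theta\,(\nabla\ln f_\theta)^\top d\bar\lambda,\qquad \sigma_\psi^2=\max_\Theta\,\nabla\psi^\top I^{-1}\nabla\psi .$$

The first two theorems concern the regime

$$N\to\infty,\qquad M\ge N^a\ \text{ for a fixed }a>1,\qquad \ln M=o(N/\ln^2N). \tag{2}$$

**Theorem 1.** *In either model, under (2),*

$$\mathcal R_\psi=\Big(\frac\pi2+o(1)\Big)\frac{\sigma_\psi}{\sqrt{N\ln(M/\sqrt N)}} . \tag{3}$$

Here $\sigma_\psi/\sqrt N$ is the Cramér–Rao width of one trajectory, and $M/\sqrt N$ is the order of the number of particles per width. The factor $\pi/2$ is the Favard–Krein constant of approximation theory. Thus super-resolution needs no parametric or smoothness assumption on the population. The other parameters, including the localization error, may be correlated with $\psi$ in any way. The gain is expensive: at fixed $N$, halving (3) requires raising $M/\sqrt N$ to the fourth power.

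The proof uses the model only through two lemmas. For coins with arbitrary biases in $[0,1]$ it gives the minimax error $(\pi/4+o(1))/\sqrt{N\ln(M/\sqrt N)}$, provided $N\to\infty$, $M\ge N^a$ with $a>1$, and $\ln M=o(N)$ (SM V).

We turn to the discrete–continuous question of [5]. Let $\mathcal D(s)$ be the class of populations in which $\alpha$ takes finitely many values, at mutual distances at least $s$. Their number, positions and weights are unknown. Let $\mathcal C(B)$ be the class in which $\alpha$ has a density whose total variation on $\mathbb R$ is at most $B$.

**Theorem 2.** *In either model, assume (2) and fix $\epsilon_0\in(0,1)$.*

*(a) Let $s\ge(2\pi+\epsilon_0)\sigma_\alpha/\sqrt{N\ln(M/\sqrt N)}$. For each fixed $B$ there is a test between $\mathcal D(s)$ and $\mathcal C(B)$ whose error probabilities tend to zero uniformly over both classes.*

*(b) Let $s\le(2\pi-\epsilon_0)\sigma_\alpha/\sqrt{N\ln M}$, and let $B$ exceed a constant depending on $\epsilon_0$ and $\Theta$. Then there are populations in $\mathcal D(s)$ and $\mathcal C(B)$ for which the two error probabilities of every test sum to $1-o(1)$.*

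The two thresholds agree when $\ln M/\ln N\to\infty$. For $M=N^a$ they differ by the factor $\sqrt{a/(a-1/2)}$, a gap that we do not close.

The last theorem includes the shortest trajectories and arbitrarily large samples.

**Theorem 3.** *Fix $a>d/2$. For all $N\ge d$ and $M\ge N^a$, with constants depending only on $a$ and $\Theta$,*

$$\mathcal R\asymp\frac1{\sqrt{N\ln M}+\ln M}\quad\text{in either model},\qquad \mathcal R_\alpha\asymp\frac1{\sqrt{N\ln M}+\ln N\,\ln M}\quad\text{in the clean model}.$$

*For $N<d$ the population is not identifiable.*

Hence three positions per particle determine the joint distribution of $\alpha$ and $D$, and four do so under random localization error. The second formula shows that the last condition in (2) marks a real crossover. When $\ln M\gg N/\ln^2N$, the end-to-end displacement resolves $\alpha$ better than (3) in the clean model.

The main difficulty is that the blur is non-Gaussian and depends on $\theta$, while its inversion amplifies errors by a power of $M$. We therefore use the exact generating function of a quadratic statistic. At each target value we choose a complex frequency that cancels the parameter dependence of the blur to first order. The resulting kernel has a prescribed mean up to $O(1/N)$, despite the amplification. For the lower bounds we continue the trajectory density to complex $\theta$, where its growth is governed by the same Fisher information.

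In conclusion, in regime (2) the worst-case resolution of an ensemble is fixed, constant included, by the Fisher information of one trajectory and the number of particles. The exact constant for the joint distribution remains open. We have not treated motion blur or tuned the estimator for finite data.

# End Matter

We construct the estimator behind Theorems 1 and 2(a). Fix a small $\epsilon>0$ and set

$$L=\ln(M/\sqrt N),\qquad \Lambda=L/(1+3\epsilon),\qquad\Omega=\sqrt{N\Lambda}.$$

The constants $q,r,\delta$ below are chosen in the SM and do not depend on $N$ or $M$.

**Step 1.** From each trajectory form the second differences $Y_n=Z_{n+1}-Z_n$, which remove long memory [13]. Let $S\in\mathbb R^q$ have entries

$$S_k=\frac1{N-1-k}\sum_{n=1}^{N-1-k}Y_nY_{n+k},\qquad 0\le k<q .$$

Put $m(\theta)=\langle S\rangle_\theta$ and $W=m(\Theta)$. Lemma 1 provides functions $\Psi(z,y)$ and $T(y)$, for $y$ in a neighborhood $U$ of $W$, such that $T\circ m=\psi$ and

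$$\langle e^{Nz\cdot S}\rangle_\theta=e^{N[z\cdot w+\Psi(z,w)]},\qquad w=m(\theta). \tag{4}$$

Fix a compact neighborhood $U_0\subset U$ of $W$. Put $B_0=1+\operatorname{diam}U_0$, and extend $T$ from $U_0$ to a smooth compactly supported function.

**Step 2.** For $y\in U_0$ and a frequency $\eta$, take the small complex solution $z$ of

$$z+\nabla_y\Psi(z,y)=i\eta/N, \tag{5}$$

and set $e_y(\eta)=\exp[Nz\cdot(S-y)-N\Psi(z,y)]$.

**Step 3.** Call $k$ a *multiplier* if it is real, even, smooth and compactly supported, with $k(0)=1$. Let $\kappa_\Omega$ be the inverse Fourier transform of $k(\cdot/\Omega)$. Put $\tilde\kappa(u)=\kappa_\Omega(u)e^{-\delta N|u|^2/2}/\mathcal Z$, with $\mathcal Z$ chosen so that $\int\tilde\kappa=1$. Let $G$ be the centered Gaussian density with covariance $\delta N\,\mathrm{Id}$, and let $Q=[-rN,rN]^q$. Define

$$K_y=\frac{\mathbf 1\{|S-y|\le B_0\}}{(2\pi)^q\mathcal Z}\operatorname{Re}\int k(\xi/\Omega)\int_QG(\omega)\,e_y(\xi+\omega)\,d\omega\,d\xi . \tag{6}$$

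**Step 4.** With the partition of unity $\chi_j$ and the multipliers $k_j$ of SM III, form the signed measure $\nu(dy)=\sum_j\chi_j(y)K^{(j)}_y\,dy$.

**Step 5.** Let $\mathbf 1_t$ be the indicator of $(-\infty,t]$. Let $\mathbf 1_t^\ell$ be its convolution with a fixed smooth probability density rescaled to $[-\ell,\ell]$, where $\ell=\Lambda/\sqrt N$. For $t\in J=\psi(\Theta)$, average over the trajectories:

$$\hat F(t)=\frac1M\sum_{i=1}^M\Big[\mathbf 1^\ell_t(T(S^{(i)}))+\int(\mathbf 1_t-\mathbf 1_t^\ell)(T(y))\,\nu^{(i)}(dy)\Big]. \tag{7}$$

The first term is a smoothed CDF of the single-trajectory estimates. The second restores the fine detail.

**Step 6.** For estimation, clip $\hat F$ to $[0,1]$ and rearrange it increasingly on $J$. For testing, declare the population continuous if $\hat F$ is within $L^1(J)$ distance $2\epsilon/\Omega$ of the CDF of $\alpha$ under some member of $\mathcal C(B)$.

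# Supplementary Materials

Positive constants $c,C$ do not depend on $N,M,\theta,\mu$. They may depend on $\epsilon$, but the constant in $O(\epsilon)$ does not.

## I. Statistical properties of the quadratic statistic

By (1),

$$f_\theta(\lambda)=|\lambda|^{1-\alpha}A_\theta(\lambda). \tag{8}$$

Uniformly in $\lambda$, the factor $A_\theta$ is holomorphic and bounded for $\theta$ in a complex neighborhood of $\Theta$, and bounded below by a positive constant for real $\theta$.

The vector $\gamma=(\gamma_0,\dots,\gamma_{d-1})$ is linearly equivalent to the mean-squared displacements $2D\tau^\alpha+2\varsigma^2$, $1\le\tau\le d$. These determine $\theta$ smoothly. This is clear for $d=2$. For $d=3$, the ratio of their consecutive differences is $\int_2^3t^{\alpha-1}dt/\int_1^2t^{\alpha-1}dt$, whose logarithmic derivative in $\alpha$ is positive. Hence $\theta\mapsto\gamma$ is bi-Lipschitz on $\Theta$, and $I(\theta)$ is positive definite.

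**Lemma 1.** *Given $\epsilon>0$, there are $q$, a bounded open neighborhood $U$ of $W$, and a smooth map $\Pi:U\to\mathbb R^d$ with $\Pi\circ m=\mathrm{id}$, with the following properties for large $N$.*

*(a) Equation (4) holds on a fixed complex ball $|z|<r_0$. The function $\Psi$ and its first two derivatives in $y\in U$ are holomorphic in $z$ and are $O(|z|^2)$.*

*(b) $\Psi(z,y)=\frac12z^\top V_N(y)z+O(|z|^3)$, where the real symmetric matrices $V_N$ converge uniformly to a continuous $V$.*

*(c) The function $T=\psi\circ\Pi$ satisfies $\nabla T^\top V\nabla T\le(\sigma_\psi+\epsilon)^2$ on $W$.*

*Proof.* Work on a slightly larger box. The spectral density of $Y$ is $g_\theta=|1-e^{i\lambda}|^2f_\theta$. It is bounded, and so is each of its $\theta$-derivatives. The same therefore holds, in operator norm, for the covariance matrix $\Sigma^Y_\theta$.

Write $Nz\cdot S=Y^\top A(z)Y$, with $A$ symmetric, linear in $z$, and $\|A(z)\|\le C|z|$. Then

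$$\ln\langle e^{Nz\cdot S}\rangle_\theta=\sum_{j\ge1}\frac{2^{j-1}}j\operatorname{Tr}\big(A(z)\Sigma^Y_\theta\big)^j .$$

The first term is $Nz\cdot m(\theta)$. The $j$th term and its first two $\theta$-derivatives are at most $N(C|z|)^j$. This gives (a) and the expansion in (b) as functions of $\theta$, with $V_N=N\operatorname{Cov}(S)$. Bartlett's formula gives the positive definite limit

$$e^\top Ve=2\int\Big(\sum_ke_k\cos k\lambda\Big)^2g_\theta^2\,d\bar\lambda .$$

The convergence is uniform because the $V_N$ are uniformly Lipschitz.

The map $\theta\mapsto g_\theta\in L^2$ is an injective immersion, hence bi-Lipschitz on the box. Its Fourier truncations converge to it in $C^1$. Thus $m$ is an embedding for large $q$.

Let $\dot m$ be its Jacobian and put $I_q=\dot m^\top V^{-1}\dot m$. Then

$$v^\top I_qv=\sup_{e\ne0}\frac{(e\cdot\dot mv)^2}{e^\top Ve}=\frac12\big\|P_q(v\cdot\nabla\ln f_\theta)\big\|_2^2 ,$$

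where $P_q$ projects onto the span of $g_\theta\cos k\lambda$, $k<q$. Since $g_\theta>0$ almost everywhere, the union of these spans is dense in the even part of $L^2$. Hence $I_q\uparrow I$, uniformly by Dini's theorem.

Let $\Pi$ be the tubular-neighborhood projection along the subspaces $\ker(\dot m^\top V^{-1})$. Its derivative on $W$ is $I_q^{-1}\dot m^\top V^{-1}$. Therefore $\nabla T^\top V\nabla T=\nabla\psi^\top I_q^{-1}\nabla\psi$, which gives (c) for large $q$. Finally, extend $\Psi$, $V_N$ and $V$ to $U$ by composition with $\Pi$. ∎

From (4) and Chernoff's bound we also obtain, for some $c_0>0$,

$$\langle|S-w|^2\rangle_\theta\le C/N,\qquad \Pr\nolimits_\theta(|S-w|>1)\le Ce^{-2c_0N}. \tag{9}$$

## II. Inversion of the transfer function

Formula (6) adapts the deconvolution kernel of [9] to noise that depends on the parameter. The change of frequency (5) is in the spirit of the Kuranishi trick of microlocal analysis [14].

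**Lemma 2.** *Fix a multiplier $k$ and $\epsilon>0$, and put $v(y)=\max_{\xi\in\operatorname{supp}k}\xi^\top V(y)\xi$. One can choose $r,\delta,c$ so that, for large $N$, any $1\le\Lambda\le cN$ and $\Omega=\sqrt{N\Lambda}$,*

$$\int_{U_0}\big|\langle K_y\rangle_\theta-\tilde\kappa(w-y)\big|\,dy\le C/N, \tag{10}$$

$$|K_y|\le C\Omega^q\exp\big[(v(y)+\epsilon)\Lambda/2-cN|S-y|^2\big]. \tag{11}$$

*Moreover, $\tilde\kappa$ is even, and*

$$\int|\tilde\kappa|\,|u|^j\,du\le C\Omega^{-j}\quad(j=0,1,2),\qquad\int|\tilde\kappa-\kappa_\Omega|\,|u|\,du\le \frac C{\Lambda\Omega}. \tag{12}$$

*Proof.* We choose $r$ small, then $\delta$ small, then $c$ small. We require $\delta B_0\le r$ and $\Omega\le rN$, so every frequency below satisfies $|\eta|\le CrN$.

Since $\nabla_y\Psi=O(|z|^2)$, the contraction principle solves (5) for all such complex $\eta$. The solution is holomorphic in $\eta$, and $z=i\eta/N+O(|\eta|^2/N^2)$.

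The inequality $1-e^{-\delta N|u|^2/2}\le\delta\,|\Omega u|^2/\Lambda$ gives $\mathcal Z=1+O(\delta/\Lambda)$ and (12).

*Shift of the contour.* Let $u$ be real with $|u|\le B_0$. Let $F$ be holomorphic and $O(e^{Cr^2N})$ at the frequencies considered, with $C$ independent of $\delta$. Then

$$\int_QG(\omega)e^{i\omega\cdot u}F(\omega)\,d\omega=e^{-\delta N|u|^2/2}\int_QG(\omega)F(\omega+i\delta Nu)\,d\omega+O(e^{-cN}). \tag{13}$$

Indeed, $G(\omega)e^{i\omega\cdot u}=e^{-\delta N|u|^2/2}G(\omega-i\delta Nu)$. Move $Q$ along $\omega+it\delta Nu$, $0\le t\le1$, and apply Stokes' theorem. On the faces swept by $\partial Q$ this Gaussian factor is at most $e^{-r^2N/(2\delta)}$, which dominates the growth of $F$ when $\delta$ is small.

*The mean.* The indicator in (6) vanishes only if $|S-w|>1$. By (4), $\langle|e_y(\eta)|^2\rangle_\theta\le e^{CrN}$. For small $r$, (9) and the Cauchy–Schwarz inequality show that removing the indicator changes the mean by $O(e^{-cN})$.

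Put $u=w-y$. Equations (4) and (5) give exactly

$$\langle e_y(\eta)\rangle_\theta=e^{i\eta\cdot u+R(\eta)},\qquad R=N\big[\Psi(z,w)-\Psi(z,y)-\nabla_y\Psi(z,y)\cdot u\big].$$

We have $|R|\le C|u|^2|\eta|^2/N$. This is Taylor's formula for small $u$, and follows directly from Lemma 1(a) otherwise.

Write $e^R=1+(e^R-1)$. The first term contributes $\tilde\kappa(u)+O(e^{-cN})$. By (13), the second contributes $O(e^{-cN})$ plus a bounded multiple of the real part of

$$e^{-\delta N|u|^2/2}\int_QG(\omega)\int k(\xi/\Omega)\,e^{i\xi\cdot u}\big(e^{R(\xi+\omega+i\delta Nu)}-1\big)\,d\xi\,d\omega. \tag{14}$$

For complex $\xi$ within distance $\Omega$ of $\Omega\operatorname{supp}k$, the last bracket is at most $be^b$, where

$$b=C|u|^2\big(\Lambda+|\omega|^2/N+\delta^2N|u|^2\big).$$

By Cauchy's estimates, its $\xi$-derivatives of order $j$ are at most $C_j\Omega^{-j}be^b$. Integration by parts then bounds the inner integral by $C\Omega^q(1+\Omega|u|)^{-q-3}be^b$.

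For small $\delta$ and $c$ we have $b\le\delta N|u|^2/4+|\omega|^2/(4\delta N)$. Integrating in $\omega$, we find that (14) is at most

$$C\Lambda|u|^2\,\Omega^q(1+\Omega|u|)^{-q-3}.$$

The integral of this bound over $u$ is $C\Lambda/\Omega^2=C/N$. This proves (10).

*The size.* Now put $u=S-y$, with $|u|\le B_0$. Then $e_y(\eta)=e^{i\eta\cdot u+R'(\eta)}$, where

$$R'=(Nz-i\eta)\cdot u-N\Psi(z,y)=\frac{\eta^\top V_N(y)\eta}{2N}+O\Big(\frac{|\eta|^2|u|}N+\frac{|\eta|^3}{N^2}\Big).$$

After the shift (13), $\eta=\xi+\zeta$ with $\zeta=\omega+i\delta Nu$. For large $N$,

$$\operatorname{Re}R'\le\Big(v(y)+\frac\epsilon2\Big)\frac\Lambda2+\frac{C|\zeta|^2}N+C\Lambda|u|+\frac{C\Lambda\Omega}N ,$$

with $C$ independent of $\delta$. Use $C\Lambda|u|\le\delta N|u|^2/8+C'\Lambda^2/(\delta N)$. For small $\delta$ and $c$ this gives

$$\operatorname{Re}R'\le(v(y)+\epsilon)\frac\Lambda2+\frac{|\omega|^2}{4\delta N}+\frac{\delta N|u|^2}4 .$$

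Integration proves (11). The error term of (13) is absorbed because $|u|\le B_0$ and $v(y)\ge0$. ∎

## III. Precision of the estimator and of the test

### A. Choice of the multipliers

We use the theorem of Krein and Sz.-Nagy [15]: there is a real odd $\varrho\in L^1(\mathbb R)$ with $\|\varrho\|_1=\pi/2$ and Fourier transform $\hat\varrho(\xi)=1/(i\xi)$ for $|\xi|\ge1$. It yields a one-dimensional multiplier $k_*$, supported in $[-1,1]$, whose kernel $\kappa_*$ satisfies

$$|\varphi*\kappa_*-\varphi|\le\pi/2+\epsilon\quad\text{for all bounded 1-Lipschitz }\varphi . \tag{15}$$

To see this, take any multiplier $k_0$ supported in $[-1,1]$ and define $\varrho_0\in L^1$ by $i\xi\hat\varrho_0=1-k_0$. Mollify the compactly supported function $\hat\varrho-\hat\varrho_0$ with a narrow even bump. This replaces $\varrho$ by a function $\varrho_1$ that is arbitrarily close in $L^1$. Then $1-i\xi\hat\varrho_1$ is a multiplier with slightly enlarged support, and its approximation error is $\varrho_1*\varphi'$. A small dilation gives (15).

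At each $y_0\in W$ put $V_0=V(y_0)+c'\,\mathrm{Id}$, with $c'>0$ chosen so that $|V_0^{1/2}\nabla T(y_0)|=\sigma_\psi+2\epsilon$. Lemma 1(c) allows this unless $\nabla T(y_0)=0$, in which case take $c'=1$. Choose a ball in $U_0$ around $y_0$ on which $V\le V_0$, and on which $|V_0^{1/2}\nabla T|$ varies by at most $\epsilon/(1+\int|x\kappa_*|\,dx)$.

Finitely many such balls, with matrices $V_j$, cover $W$. Let $\chi_j\ge0$ be smooth and supported in them, with $\sum_j\chi_j=1$ near $W$. Set

$$k_j(\xi)=k_*(|V_j^{1/2}\xi|),\qquad a_j(y)=|V_j^{1/2}\nabla T(y)| .$$

Each $k_j$ is smooth because $k_*$ is smooth and even. It has $v(y)\le1$ on $\operatorname{supp}\chi_j$. By (11), the total variation of $\nu$ is at most

$$C\Lambda^{q/2}e^{(1+\epsilon)\Lambda/2}\le\Xi:=Ce^{(1+2\epsilon)\Lambda/2}.$$

### B. Fluctuations

Write $\|\cdot\|$ for the $L^1(J)$ norm. The first summand in (7) lies in $[0,1]$. The second is at most $\Xi$ in modulus, and the integral of its modulus over $t$ is at most $2\ell\Xi$. Hence

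$$\big\langle\|\hat F-\langle\hat F\rangle\|\big\rangle^2\le C\,\frac{1+\ell\,\Xi^2}M=o(\Omega^{-2}). \tag{16}$$

Indeed, $\Omega^2/M\to0$ by (2), and $\Omega^2\ell\,\Xi^2/M=\Lambda^2\Xi^2e^{-L}=C\Lambda^2e^{-\epsilon\Lambda}\to0$.

### C. Bias

Let $F$ be the true CDF of $\psi$. By duality, it suffices to test $\langle\hat F\rangle-F$ against functions $g$ on $J$ with $|g|\le1$. Put

$$\varphi=\int_Jg(t)\mathbf 1_t\,dt,\qquad\varphi^\ell=\int_Jg(t)\mathbf 1^\ell_t\,dt .$$

Both are bounded and 1-Lipschitz, and $|(\varphi^\ell)''|\le C/\ell$. One trajectory contributes

$$\nu(\varphi\circ T)+\varphi^\ell(T(S))-\nu(\varphi^\ell\circ T).$$

The means of $\varphi^\ell(T(S))$ and $\nu(\varphi^\ell\circ T)$ both equal $\varphi^\ell(\psi(\theta))+O((1+1/\ell)/N)$. This follows from Taylor's formula, using (9) for the first, and (10), (12) and evenness for the second. Since $1/(\ell N)=1/(\sqrt\Lambda\,\Omega)$ and $\Omega=o(N)$, the two terms cancel in mean up to $o(1/\Omega)$.

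For the remaining term we use

$$\chi_j(w-u)\,\varphi(T(w-u))=\chi_j(w)\,\varphi\big(\psi-\nabla T(w)\cdot u\big)-\varphi(\psi)\,\nabla\chi_j(w)\cdot u+O(|u|^2),$$

where $\psi=\psi(\theta)$. Integrate against $\tilde\kappa_j$. The linear term vanishes by evenness. After subtracting $\chi_j(w)\varphi(\psi)$, we may replace $\tilde\kappa_j$ by $\kappa_{j,\Omega}$ at a cost $o(1/\Omega)$, by (12).

The image of $\kappa_{j,\Omega}(u)\,du$ under $u\mapsto\nabla T(w)\cdot u$ has Fourier transform $k_*(a_j(w)\,\cdot/\Omega)$. With (10), this gives, uniformly in $\theta$ and $g$,

$$\langle\nu(\varphi\circ T)\rangle_\theta-\varphi(\psi)=\sum_j\chi_j(w)\int\kappa_*(x)\Big[\varphi\Big(\psi-\frac{a_j(w)x}\Omega\Big)-\varphi(\psi)\Big]dx+o(1/\Omega). \tag{17}$$

Since $a_j\le\sigma_\psi+3\epsilon$ on $\operatorname{supp}\chi_j$, inequality (15) yields, for large $N$,

$$\|\langle\hat F\rangle-F\|\le\big(\pi\sigma_\psi/2+O(\epsilon)\big)/\Omega . \tag{18}$$

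Clipping and increasing rearrangement do not increase the $L^1$ distance to a CDF [16]. Equations (16) and (18), with $\epsilon\to0$, prove the upper bound in Theorem 1.

### D. Proof of Theorem 2(a)

Take $\psi=\alpha$, so that $\nabla T$ does not vanish on $W$. In (17) we may then replace every $a_j(w)$ by the constant $\sigma_\alpha+2\epsilon$, at a cost of at most $\epsilon/\Omega$.

Suppose $\alpha$ has a density $p$ of total variation at most $B$. The function $x\mapsto\int\varphi(\alpha-x)p(\alpha)\,d\alpha$ has a $B$-Lipschitz derivative. As $\kappa_*$ is even, averaging (17) over $\mu$ gives $\|\langle\hat F\rangle-F\|\le(\epsilon+o(1))/\Omega$. By (16), the test of Step 6 answers "continuous" with probability tending to one, uniformly on $\mathcal C(B)$.

Now let $\mu\in\mathcal D(s)$. We may assume equality in the condition on $s$. Let $\varphi(x)$ be the distance from $x$ to the atoms of $\alpha$, capped at $s/2$. Its mean under $\mu$ is zero. It averages to $s/4$ on each interval of length $s$ centered at an atom, and equals $s/2$ elsewhere. Therefore $\int\varphi p\ge s/4-Bs^2$ for every density $p$ as above.

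The two classes are thus at distance at least $(1-o(1))s/4$. By (16) and (18), with probability tending to one, the distance from $\hat F$ to the CDFs of $\mathcal C(B)$ is at least

$$\frac{\epsilon_0\sigma_\alpha/4-O(\epsilon)}{\sqrt{NL}} .$$

This exceeds $2\epsilon/\Omega$ when $\epsilon$ is small enough. ∎

## IV. The trajectory density at complex parameters

Fix a segment $\theta(t)=\theta_*+tv$ in $\Theta$. Let $p_t$ be the density of $(Z_1,\dots,Z_N)$ and let $p_z$ be its continuation to complex $z$. For real $t$ put

$$\Delta=|z-t|,\qquad\mathcal G(z,t)=\int|p_z|^2/p_t .$$

**Lemma 3.** *(a) If $N\ge2$ and $\Delta\le c/\ln N$, then $p_z$ is holomorphic and $\mathcal G\le e^{CN\Delta^2}$.*

*(b) If $N\to\infty$ and $\Delta\ln N\to0$, then $\ln\mathcal G\le N\Delta^2\,[v^\top I(\theta(t))v+o(1)]$, uniformly in $t$.*

*(c) In the scale direction, $v=(0,1)$ or $(0,1,1)$, part (a) holds for all $\Delta\le c$.*

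*Proof.* Let $\Sigma_z$ be the covariance matrix and $E=\Sigma_t^{-1/2}\Sigma_z\Sigma_t^{-1/2}-\mathrm{Id}$. This matrix is complex symmetric. If $\|E\|<1/3$, then $p_z$ is holomorphic, and Gaussian integration gives

$$\mathcal G=\det(\mathrm{Id}-EE^*)^{-1/2}\le\exp\frac{\operatorname{Tr}EE^*}{2(1-\|E\|^2)} . \tag{19}$$

In the scale direction $E=(e^{z-t}-1)\,\mathrm{Id}$, which proves (c).

In general, write $f=f_{\theta(t)}$ and $u=f_{\theta(z)}/f-1$. By (8),

$$|u|\le C\Delta\,l\,e^{C\Delta l},\qquad l(\lambda)=\ln(2\pi/|\lambda|).$$

The matrix $E$ represents multiplication by $u$ in $L^2(f\,d\bar\lambda)$, compressed to the polynomials in $e^{i\lambda}$ of degree below $N$. Let $\phi_j$ be an orthonormal basis of this space.

By the Cauchy–Schwarz inequality, $\Sigma_t^{-1}$ is at most the Toeplitz matrix with symbol $1/f$. Evaluate both quadratic forms at the vector $(e^{in\lambda})_{n<N}$. With $\mathcal F_N$ the Fejér kernel, we get

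$$f\sum_j|\phi_j|^2\le N\omega_N,\qquad\omega_N:=f\cdot\big(\mathcal F_N*(1/f)\big).$$

For $\alpha\ge1$, the function $1/f$ is bounded. For $\alpha<1$, its Fejér means are dominated by its Hardy–Littlewood maximal function, which is at most $C|\lambda|^{\alpha-1}$. Hence $\omega_N\le C(1+|\lambda|^{1-\alpha_+})$, where $\alpha_+=\max_\Theta\alpha<2$.

Any polynomial $\phi$ of unit norm has $|\phi|^2\le\sum_j|\phi_j|^2$. For a large fixed $A$ and $\Delta\le c/\ln N$, it follows that

$$\|E\|\le\sup_{|\lambda|>N^{-A}}|u|+N\int_{|\lambda|\le N^{-A}}|u|\,\omega_N\,d\bar\lambda\le C\Delta\ln N,$$

$$\operatorname{Tr}EE^*\le N\int|u|^2\omega_N\,d\bar\lambda\le CN\Delta^2 .$$

With (19), this proves (a).

For (b), take any sequence along which $t$ converges. For $\lambda\neq0$ we have $\omega_N\to1$, since $1/f$ converges in $L^1$ and locally uniformly away from zero. Also $u/(z-t)\to v\cdot\nabla\ln f$. By dominated convergence, $\Delta^{-2}\int|u|^2\omega_N\,d\bar\lambda\to2v^\top Iv$. As $\|E\|\to0$, (19) gives (b). ∎

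## V. Populations that cannot be resolved

### A. Interlaced combs

Take nodes $t_k=t_0+kh$ on the segment, for $0\le k\le n$, with weights $w_k=2^{-n}\binom nk$. Define the probability measures

$$\mu^+=2\sum_{k\text{ even}}w_k\delta_{t_k},\qquad\mu^-=2\sum_{k\text{ odd}}w_k\delta_{t_k}.$$

Pairs with matching moments, such as this one, are a standard tool [6,7]. What we need is the sharp exponent of their distance.

Their CDFs differ by $2^{1-n}\binom{n-1}k$ on $(t_k,t_{k+1})$, so $W_1(\mu^+,\mu^-)=h$. Let $P^\pm$ be the corresponding densities of one trajectory. We use the Hellinger distance $H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$. Its square is jointly convex, and the total variation distance between samples of size $M$ is at most $\sqrt M\,H$ [17].

**Lemma 4.** *Let $\beta\ge1$ and $n\ge16\pi\beta$. Suppose that, for every $k$, $p_z$ is holomorphic and $\mathcal G(z,t_k)\le\mathcal G_0$ on $|z-t_k|\le(\beta+1)h$. Then*

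$$H^2(P^+,P^-)\le Cn^4\,\mathcal G_0\exp(-2\pi\beta+8\beta^2/n),$$

*with $C$ absolute.*

*Proof.* Integrate over the boundary of the rectangle $-\frac12\le\operatorname{Re}x\le n+\frac12$, $|\operatorname{Im}x|\le\beta$. By residues,

$$P^+-P^-=\frac{(-1)^n}{\pi i}\oint\frac{2^{-n}n!}{\prod_{j=0}^n(x-j)}\,p_{t_0+xh}\,dx .$$

Let $k=k(x)\in\{0,\dots,n\}$ be nearest to $x$. The fraction has modulus $w_ka(x)$, where $a(x)=k!\,(n-k)!/\prod_j|x-j|$. Since $P^++P^-\ge2w_kp_{t_k}$ and the contour has length $O(n)$, Minkowski's inequality gives

$$H^2\le\int\frac{(P^+-P^-)^2}{P^++P^-}\le Cn^2\,\mathcal G_0\,\sup_xw_k\,a(x)^2 .$$

Put $y=\operatorname{Im}x$. On the contour, $|x-k|\ge\frac12$ and $|x-(k\pm j)|^2\ge(j-\frac12)^2+y^2$. For $m\ge1$,

$$\prod_{j=1}^m\frac{(j-\frac12)^2+y^2}{j^2}\ge\frac1{4m}\max\big\{1,\ \cosh(\pi y)\,e^{-y^2/m}\big\}.$$

Here we used $\prod_{j\le m}(1-\frac1{2j})^2\ge\frac1{4m}$, the product formula for $\cosh$, and $\sum_{j>m}(j-\frac12)^{-2}\le1/m$. Apply this with $m=k$ and $m=n-k$, omitting an empty product.

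If $n/4\le k\le3n/4$, then $|y|=\beta$, and $a^2\le Cn^2e^{-2\pi\beta+8\beta^2/n}$. Otherwise $a^2\le Cn^2$, and $w_k\le e^{-n/8}\le e^{-2\pi\beta}$ by Hoeffding's inequality. ∎

### B. Lower bound in Theorem 1

Let $\epsilon$ be small. Choose an interior point $\theta_*$ at which $\sigma_*=(\nabla\psi^\top I^{-1}\nabla\psi)^{1/2}\ge\sigma_\psi-\epsilon$, and take $v=I^{-1}\nabla\psi/\sigma_*^2$ at that point. On a fixed small interval $|t|\le t_*$,

$$\frac{d\psi(\theta(t))}{dt}\ge1-\epsilon,\qquad v^\top I(\theta(t))v\le\frac{1+\epsilon}{\sigma_*^2}.$$

Put $L'=L/(1-6\epsilon)$ and

$$h=\frac{\pi\sigma_*}{\sqrt{NL'}},\qquad\beta=\frac{L'}\pi,\qquad n=\lceil\beta/\epsilon\rceil . \tag{20}$$

By (2), $(\beta+1)h\ln N\to0$. Lemma 3(b) therefore allows $\mathcal G_0=e^{(1+2\epsilon)L'}$, and Lemma 4 gives

$$H^2(P^+,P^-)\le Cn^4e^{-(1-5\epsilon)L'}=Cn^4e^{-L-\epsilon L'}.$$

A comb has length $O(\sqrt{L/N})$. Place $n_c\ge c\sqrt{N/L}$ disjoint combs in the interval. Give each the mass $1/n_c$ and an independent uniform sign.

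By convexity, changing one sign moves the law of one trajectory by at most $H^2(P^+,P^-)/n_c$ in squared Hellinger distance. Since $M/n_c\le C\sqrt L\,e^L$, it changes the law of the whole sample by $o(1)$ in total variation.

On the $\psi$-image of the span of one comb, the CDF of $\psi$ depends only on that comb's sign. Its two versions are at $L^1$ distance at least $(1-\epsilon)h/n_c$. The average error of any estimator on that interval is therefore at least $(1-o(1))(1-\epsilon)h/(2n_c)$. Summing over the combs, as in Assouad's lemma [17], gives

$$\mathcal R_\psi\ge(1-o(1))(1-\epsilon)\,h/2 .$$

Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

For coins, take $S$ to be the fraction of heads, $T(y)=y$ and $\Psi(z,y)=\ln(1-y+ye^z)-yz$. Then the conclusions of Lemma 1 hold, with $V=y(1-y)$ and $\sigma=1/2$. Lemma 3(b) is replaced by the identity $\mathcal G=(1+\Delta^2/[t(1-t)])^N$, which needs no restriction on $\Delta$. The rest of the proof uses only $\ln M=o(N)$ in place of the last condition in (2). This gives the formula in the main text.

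### C. Proof of Theorem 2(b)

Take $\psi=\alpha$, so that $\alpha(\theta(t))=\alpha_*+t$. Use (20), now with $L'=\ln M/(1-6\epsilon)$. We pass from a comb to a density by halving the spacing repeatedly.

For $j\ge1$ put $h_j=2^{1-j}h$, $\beta_j=j\beta$ and $n_j=\lceil\beta_j/\epsilon\rceil$. Let $\mathrm{Bin}_j$ be the symmetric binomial law on $\{0,h_j,\dots,n_jh_j\}$. Note that $\sum_jn_jh_j\to0$.

Fix a smooth probability density $\rho_0$ supported in $[-t_*/2,t_*/2]$, and set

$$\rho=\rho_0*\mathrm{Bin}_1*\mathrm{Bin}_2*\cdots,\qquad\mu_j=2h_j\sum_{k\in\mathbb Z}\rho(2kh_j)\,\delta_{2kh_j}.$$

For large $N$, the density $\rho$ is supported in $[-t_*,t_*]$. Its total variation is at most that of $\rho_0$.

Write $\rho=\rho^{(j)}*\mathrm{Bin}_j$. Then $\mu_{j+1}$ is the sum over $l\in\mathbb Z$ of the translates of $\mathrm{Bin}_j$ by $lh_j$, with weights $h_j\rho^{(j)}(lh_j)$. The measure $\mu_j$ is the same sum with each translate, which equals $(\mu^++\mu^-)/2$, replaced by one of its combs $\mu^\pm$. All the $\mu_j$ therefore have the same mass. They converge weakly to $\rho$, so this mass is one.

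Let $P_j$ and $P_\rho$ be the corresponding trajectory densities. Since $(\beta_j+1)h_j\le(\beta+1)h$, the same $\mathcal G_0$ serves for every $j$. Convexity and Lemma 4 give

$$H^2(P_j,P_{j+1})\le Cn_j^4\,e^{-(1-5\epsilon)jL'}.$$

The $P_j$ converge pointwise to $P_\rho$, hence in $H$ by Scheffé's lemma. The triangle inequality gives

$$H(P_1,P_\rho)\le CL'^2e^{-(1-5\epsilon)L'/2}=o(M^{-1/2}).$$

The samples from $\mu_1$ and from $\rho$ are thus asymptotically indistinguishable. The atoms of $\mu_1$ have spacing $2h$, which is at least $s$ when $\epsilon$ is small enough. ∎

## VI. Joint distribution and short trajectories

We prove Theorem 3. If $N<d$, the law of a trajectory depends on $\theta$ only through a continuous map into $\mathbb R^N$. Such a map cannot be injective on $\Theta$, so the population is not identifiable. From now on $N\ge d$.

### A. Lower bounds

Use one pair of combs in the scale direction, with

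$$\Delta=c\min\{\sqrt{(\ln M)/N},\,1\},\qquad\beta=A\ln M,\qquad n=\lceil16\pi\beta\rceil,\qquad h=\frac\Delta{\beta+1}.$$

For small $c$, the combs fit in $\Theta$ and Lemma 3(c) allows $\mathcal G_0=M$. Lemma 4 gives $H^2\le Cn^4M^{1-6A}\le1/(10M)$ for a large constant $A$. The two-point bound [17] gives $\mathcal R\ge ch$, as claimed.

For $\mathcal R_\alpha$, take $v=(1,0)$, replace $1$ by $1/\ln N$ in $\Delta$, and use Lemma 3(a).

### B. Upper bounds

We use a standard Fourier bound on $W_1$ (compare [18]). Let $\vartheta(\theta)$ range in a fixed bounded subset of $\mathbb R^j$, placed isometrically in a large torus, and let $\Omega\ge1$. Suppose one trajectory supplies a linear functional $\nu$ on trigonometric polynomials of degree at most $\Omega$, such that

$$|\langle\nu(\varphi)\rangle_\theta-\varphi(\vartheta)|\le C\|\varphi\|_{C^1}/\Omega,\qquad\langle|\nu(e)|^2\rangle_\theta\le\Xi^2\ \text{ for each character }e .$$

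Then the law of $\vartheta$ can be estimated with risk at most

$$\frac C\Omega+\frac{C\,\Xi}{\sqrt M}\Big(\sum_{k\in\mathbb Z^j,\ |k|\le\Omega}\frac1{1+|k|^2}\Big)^{1/2}. \tag{21}$$

Indeed, let $\varphi$ be 1-Lipschitz on the torus and vanish at a fixed point. By Jackson's theorem it is within $C/\Omega$ of a polynomial $\varphi_\Omega$ of degree at most $\Omega$ with $\|\varphi_\Omega\|_{C^1}\le C$. Hence $\sum_k(1+|k|^2)|\hat\varphi_\Omega(k)|^2\le C$. Let $\bar\nu$ be the sample average of $\nu$. By the Cauchy–Schwarz inequality, (21) bounds the mean of $\sup_\varphi|\bar\nu(\varphi_\Omega)-\int\varphi(\vartheta)\,d\mu|$. A population that nearly minimizes this supremum attains (21), up to a constant factor.

We apply (21) three times. If the chosen $\Omega$ is below one, the bound $C/\Omega$ is trivial.

*Long trajectories.* Let $N$ be large and $\ln M\le N$. Use Lemma 2 with any fixed multiplier and $\Lambda=c\ln M$. Take $\vartheta=\theta$ and

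$$\nu(\varphi)=\int\chi(y)\,\varphi(\Pi(y))\,K_y\,dy ,$$

where $\chi$ is a smooth cutoff supported in $U_0$ and equal to one near $W$. By (10)–(12), the hypotheses hold with $\Xi=Ce^{C\Lambda}$. The sum in (21) is $O(\Omega^{d-2}\ln\Omega)$. Since $N\le M^{1/a}$ and $a>d/2$, the quantity $\Xi^2\Omega^d\ln\Omega/M$ is bounded when $c$ is small. Thus $\mathcal R\le C/\sqrt{N\ln M}$.

*Trajectories of $d$ steps.* Take $\vartheta=\gamma$ and $k\in\mathbb R^d\setminus\{0\}$. For $x\ge\|k\|_1$, the function $x+\sum_{j<d}k_j\cos j\lambda$ is nonnegative. By the Fejér–Riesz theorem, $x\gamma_0+k\cdot\gamma$ is then the variance of a real linear combination $X_x$ of $Z_1,\dots,Z_d$, with coefficients independent of $\theta$. Hence $X_x^{2n}/(2n-1)!!$ is unbiased for $(x\gamma_0+k\cdot\gamma)^n$.

Extrapolate to $x=0$ from $n+1$ equally spaced points of $[\|k\|_1,2\|k\|_1]$. The Lagrange coefficients have absolute sum at most $(4n)^n/n!\le(4e)^n$. We obtain an unbiased estimator of $(k\cdot\gamma)^n$ with $L^2$ norm at most $(C|k|)^n$. Summing the exponential series gives an unbiased estimator of $e^{ik\cdot\gamma}$ with $L^2$ norm at most $e^{C|k|}$.

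Take $\Omega=c\ln M$ in (21). Since $\gamma\mapsto\theta$ is Lipschitz, $\mathcal R\le C/\ln M$ for every $N\ge d$. This covers bounded $N$ and the case $\ln M>N$, and so completes the bound on $\mathcal R$.

*The end-to-end displacement.* In the clean model, discard one step if necessary so that $N$ is even. Put

$$X_+=\sum_{n=1}^NZ_n,\qquad X_-=Z_{N/2+1}-Z_{N/2}.$$

Under reversal of the order of the increments, $X_+$ is even and $X_-$ is odd. They are therefore independent Gaussian variables, with variances $2DN^\alpha$ and $2D(4-2^\alpha)$. Consequently

$$\frac{\ln|X_+/X_-|}{\ln N}=\vartheta+\frac\zeta{\ln N},\qquad\vartheta=\frac\alpha2-\frac{\ln(4-2^\alpha)}{2\ln N}.$$

Here $\zeta$ is the logarithm of the modulus of a standard Cauchy variable, so $\langle e^{ik\zeta}\rangle=1/\cosh(\pi k/2)$. The map $\alpha\mapsto\vartheta$ is bi-Lipschitz, uniformly in $N$.

Dividing by this characteristic function gives unbiased estimators of the characters of $\vartheta$. For $\Omega=c\ln N\ln M$ they satisfy $\Xi\le M^{1/4}$. As $N\le M$, equation (21) gives $\mathcal R_\alpha\le C/(\ln N\ln M)$. Together with $\mathcal R_\alpha\le\mathcal R$, this completes the proof of Theorem 3. ∎
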